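# ACCURACY AND WEIGHT SIZE IN APPROXIMATION BY GAUSSIANS WITH PRESCRIBED NONUNIFORM CENTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a signal of bounded variation supported in $[0,1]$, and let $f_\sigma$ be its convolution with a Gaussian of width $\sigma$. Ferreira showed that $N$ translates of that Gaussian, with one center anywhere in each of $N$ equal cells, approximate $f_\sigma$ uniformly to within $O(1/N\sigma)$. We keep the centers and the width and optimize the weights, which become integrals of $f$ instead of samples. For $N\sigma\ge2$ we prove three results. (i) For every such placement of the centers, the best worst-case error is

$$\exp\Big(-N^2\sigma^2\Big[\frac{\pi^2}{6}-\mathrm{Li}_2\big(e^{-1/(2N\sigma^2)}\big)\Big]\Big),$$

up to a fixed power of $N\sigma$. (ii) If the weights may not exceed $K/N$, the error exponent is an explicit function of $N$, $\sigma$ and $K$. The formula is asymptotically exact when $\sigma\le1$, $N\sigma\to\infty$ and $\log K$ dominates $\log(N\sigma/\delta)$, where $\delta/N$ bounds the gaps between centers from below. (iii) For fixed $K>1$ and $N\sigma^4\le1$, the exponent has order $(N\sigma)^{2/3}$.

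## 1. INTRODUCTION

The centers of a radial-basis-function network are often fixed in advance, and only the output weights are adjusted. With the Gaussian

$$g(t,\sigma)=\frac{1}{\sigma\sqrt{2\pi}}\,e^{-t^2/2\sigma^2},$$

such a network computes

$$\sum_{k=1}^N a_k\,g(t-t_k,\sigma).\tag{1}$$

Ferreira [1] studied centers, or knots, restricted only by

$$\frac{k-1}{N}<t_k<\frac kN,\qquad 1\le k\le N.\tag{2}$$

Let $f$ vanish outside $[0,1]$, have variation $V_f$ and satisfy $|f|\le M_f$. His theorem says that the weights $a_k=f(t_k)/N$ approximate $f_\sigma=f*g(\cdot,\sigma)$ with uniform error $O((V_f+M_f)/N\sigma)$.

We ask how accurate the same network can be made, and how large its weights must then be. Section 2 formulates the question and collects two tools. Section 3 gives the main result, a pair of upper and lower bounds valid whenever $N\sigma\ge2$.

The answer is simplest when $N\sigma\to\infty$ and $N\sigma^2\to0$. With unrestricted weights, the logarithm of the worst-case error is then asymptotic to $-\pi^2N^2\sigma^2/6$. With $|a_k|\le K/N$ it is asymptotic to

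$$\log K-\tfrac12\,(3\pi N\sigma\log K)^{2/3}.$$

The second statement requires $\log(N\sigma/\delta)\ll\log K\le\pi^2N^2\sigma^2/3$, where $\delta\le1$ and the knots are at least $\delta/N$ apart.

The closest earlier results for prescribed knots concern kernel interpolation at a fixed width. Upper bounds of the form $e^{-cN\log N}$ come from [2, 3]. Karvonen [4, Theorem 1.2] bounds the worst-case interpolation error on both sides. His bounds nearly match for optimal knots, but for prescribed knots they differ by a factor of at least about $4^N$. For the knots (2) we reduce the gap to a power of $N\sigma$, uniformly in the width. Platte and Driscoll [5] applied potential theory to equispaced Gaussians, and Yarotsky [6] gave error formulas for arbitrary knots.

For free centers and positive mixtures, Ma, Wu and Yang [7] found the required number of terms up to constant factors. Free widths are treated by Hangelbroek and Ron [8] and Darrow [9]. These constructions choose their own centers, so they do not apply to (2). The conflict between accuracy and stability on equispaced knots is known for polynomials and for classes of analytic functions [10, 11]. We know of no earlier determination of its exact form for Gaussian networks.

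Several ideas in the proof are borrowed. Equilibrium measures with a bounded density are due to Rakhmanov [12]. Schwarz functions, the quadrature domain of a uniformly weighted segment and comparison arguments belong to the theory in [13, 14]. Interpolation with products of hyperbolic tangents follows the pattern of [15]. Constructing entire functions by Hörmander's estimate [16] with singular weights follows [17]. Our contribution is to solve explicitly the problem that combines a free boundary with a density bound, and to derive uniform two-sided error bounds from that solution.

## 2. APPROXIMATION BY GAUSSIANS WITH PRESCRIBED CENTERS

Fix knots satisfying (2), and put

$$\lambda=N\sigma,\qquad \delta=\min\{1,\;N\min_k(t_{k+1}-t_k)\},$$

with $\delta=1$ if $N=1$. We assume throughout that $\lambda\ge2$. For $1\le K\le\infty$ let

$$E(K)=\sup_f\ \inf_{|a_k|\le K/N}\ \Big\|f_\sigma-\sum_{k=1}^Na_k\,g(\cdot-t_k,\sigma)\Big\|_{L_\infty(\mathbb R)},$$

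where $f$ vanishes outside $[0,1]$, $|f|\le1$ and $V_f\le2$. Our upper bounds hold for all measurable $f$ on $[0,1]$ with $|f|\le1$. Our lower bounds use only indicators of intervals.

The theorem of [1] gives $E(1)=O(1/\lambda)$. No rule that sees only the samples $f(t_k)$ can improve this order. Indeed, the indicator of a knot-free open interval of length $1/2N$ has the same samples as the zero function, and its convolution has height of order $1/\lambda$. Better weights must therefore use other functionals of $f$.

In the proofs we change variable from $t$ to $(t-\frac12)/\sigma$ and keep the names $f,t_k,a_k$. The Gaussian becomes $g=g(\cdot,1)$, and $[0,1]$ becomes

$$I=[-M,M],\qquad M=\frac1{2\sigma}.$$

The cells now have length $1/\lambda$, and the constraint reads $|a_k|\le K/\lambda$. We write $z=x+iy$ and $Q(z)=y^2/2$. The letters $C,c$ denote positive absolute constants, and $X\preceq Y$ means $X\le\lambda^CY$.

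The lower bounds come from testing the error against entire functions.

**Lemma 1** *Let $\mu$ be a finite signed measure with compact support in $\mathbb R$, and let $u$ be entire with $ue^{-Q}$ integrable. For $1\le p\le\infty$,*

$$\Big|\int u\,d\mu\Big|\le\|\mu*g\|_p\iint|u|e^{-Q}\,dx\,dy.$$

**Proof:** For real $t$,

$$u(t)=\frac1{\sqrt\pi}\iint u(z)\,(g*g)(\bar z-t)\,e^{-2Q(z)}\,dx\,dy.$$

By translation it suffices to check $t=0$. There the right side is $\frac1{2\pi}\iint u(z)e^{z^2/4}e^{-|z|^2/2}\,dx\,dy$, which equals $u(0)$ by the mean value property. Now integrate against $\mu$. Since $|g(\bar z-\xi)|=e^{Q(z)}g(x-\xi)$ for real $\xi$, Hölder's inequality gives $|(\mu*g*g)(\bar z)|\le e^{Q(z)}\|\mu*g\|_p$. ■

We will construct test functions using the following result.

**Hörmander's estimate [16]** *Let $\varphi$ be subharmonic on $\mathbb C$, with $\Delta\varphi\ge\epsilon>0$ as a distribution. If $\iint|F|^2e^{-\varphi}<\infty$, there is a solution of $\bar\partial U=F$ with*

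$$\iint|U|^2e^{-\varphi}\le\frac C\epsilon\iint|F|^2e^{-\varphi}.$$

The case of nonsmooth $\varphi$ follows from the smooth case by decreasing regularization.

## 3. MAIN RESULT

We first define the exponents. Put $m=1/(4N\sigma^2)$ and

$$\alpha_\infty=\lambda^2\sum_{j\ge1}\frac{1-e^{-2jm}}{j^2},\qquad \kappa_\infty=2\lambda^2\sum_{j\ge1}\frac{(1-e^{-jm})^2}{j^2}.\tag{3}$$

Let $\sum'$ denote a sum over odd $j\ge1$. For $0<\tau<\infty$, define $s\in(0,\tau)$ by

$${\sum}'\frac{\sinh 2js}{j\sinh^2j\tau}=m.\tag{4}$$

The left side increases from $0$ to $\infty$ on $(0,\tau)$, so $s$ is unique and depends continuously on $\tau$. Set

$$\Gamma(v)=16\lambda^2\Big({\sum}'\frac{\sinh(j\min(v,s))\,\sinh(j\tau-j\max(v,s))}{j\sinh j\tau}\Big)\Big({\sum}'\frac{\sinh js\,\sinh jv}{\sinh^2j\tau}\Big),$$

$$\kappa_\tau=\int_0^s\Gamma(v)\,dv,\qquad \alpha_\tau=\int_s^\tau\Gamma(v)\,dv.\tag{5}$$

The theorem says that accuracy $e^{-\alpha_\tau}$ costs weights of size $e^{\kappa_\tau}/N$.

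**Theorem 1** *Let $\lambda=N\sigma\ge2$. The points $(\kappa_\tau,\alpha_\tau)$, $0<\tau\le\infty$, form the graph of a continuous nondecreasing function $\Psi$ on $(0,\kappa_\infty]$, and $\Psi(\kappa)/\kappa$ is nonincreasing. Put $\Psi(\kappa)=0$ for $\kappa\le0$ and $\Psi(\kappa)=\alpha_\infty$ for $\kappa\ge\kappa_\infty$.*

*There is an absolute constant $C$ such that, for all knots satisfying* (2),

$$\lambda^{-C}e^{-\alpha_\infty}\le E(\infty)\le\lambda^Ce^{-\alpha_\infty},\tag{6}$$

*and, for $1\le K<\infty$,*

$$\lambda^{-C}e^{-\Psi(\log K+C\log\lambda)}\le E(K)\le\lambda^Ce^{-\Psi(\log(\delta K)-C\log\lambda)}.\tag{7}$$

*The upper bounds are achieved by weights that depend linearly on $f$.*

**Proof:** Steps 1–3 construct a family of potentials and identify $\Psi$. Step 4 discretizes them on the knots. Steps 5 and 6 prove the upper and lower bounds. Note that $M=2\lambda m$.

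*Step 1: the potential.* Let $\Omega\supset I$ be a domain bounded by a smooth Jordan curve and symmetric in both axes. Assume that its boundary in the first quadrant is the graph of a nonincreasing function. Let $\Omega^+$ be its upper half.

Let $G$ be holomorphic in $\Omega^+$ and continuous on its closure, except for logarithmic singularities at $\pm M$. Suppose that $G(-\bar z)=-\overline{G(z)}$, put $q=-\frac12\operatorname{Im}G$, and assume the following.

- (a) $G=-2iy$ on the upper arc of $\partial\Omega$, and $0\le q\le\pi\lambda$ in $\Omega^+$.
- (b) For some $x_0\in[0,M)$, on the real axis, $\operatorname{Re}G=0$ for $|x|<x_0$, $q=\pi\lambda$ for $x_0<|x|<M$, and $q=0$ for $|x|>M$.
- (c) $\operatorname{Re}G\ge0$ on the positive real axis.

Such pairs $(\Omega,G)$ are constructed in Step 2. By (a), $\Omega$ lies in the strip $|y|\le\pi\lambda$. Let $\nu$ be the measure on $I$ with density $q/\pi\le\lambda$, and define the continuous function

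$$W(z)=\frac1{2\pi}\iint_\Omega\log|z-z'|\,dx'dy'-\int\log|z-t|\,d\nu(t).\tag{8}$$

Then $\Delta W=1_\Omega-2\pi\nu$.

Extend $G$ by $G(\bar z)=\overline{G(z)}$. The function $-(2iy+G)1_\Omega$ is continuous across $\partial\Omega$, and $G$ jumps by $-4iq$ across $I$. Its $\bar\partial$-derivative is therefore $1_\Omega-2\pi\nu$. By Liouville's theorem it equals $4\partial W$. Thus

$$W_x=-\tfrac12\operatorname{Re}G,\qquad W_y=y-q\qquad\text{in }\Omega^+,\tag{9}$$

and $W$ is constant outside $\Omega$. The expansion of (8) at infinity shows that this constant is zero and that $\Omega$ has area $2\pi\nu(I)$.

The bounded harmonic function $y-q$ vanishes on the upper arc, and is nonpositive and not identically zero on the axis. Hence $-\pi\lambda\le W_y<0$ in $\Omega^+$, and $0<W\le\pi^2\lambda^2$ in $\Omega$. Put

$$L=W(0),\qquad \alpha=W(M),\qquad \kappa=L-\alpha.$$

From (b), (c) and (9),

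$$0\le W\le L,\qquad W\ge\alpha\ \text{ on } I,\qquad d\nu=\lambda\,dt\ \text{ on } I\cap\{W<L\}.\tag{10}$$

We also need the estimate

$$|W(z)-W(t)|\le C_0\log\lambda\qquad(t\in\mathbb R,\ |z-t|\le2/\lambda),\tag{11}$$

with $C_0$ absolute. On the disc of radius $\lambda$ about $t$, write $W$ as a harmonic function plus the two potentials in (8), with their measures restricted to the disc and with kernel $\log(|\cdot|/\lambda)$. All three terms are $O(\lambda^2)$. The harmonic term and the area potential have gradient $O(\lambda)$ on the disc of half the radius. Between $t$ and $z$ the line potential changes by at most

$$\lambda\int_{-\lambda}^{\lambda}\Big|\log\Big|1-\frac{z-t}{r}\Big|\Big|\,dr\le C\log\lambda.$$

This proves (11).

*Step 2: explicit solutions.* First let $\tau=\infty$. Put $b=e^m$ and $\zeta=e^{z/2\lambda}$, and take

$$\Omega=\Big\{|y|<\pi\lambda,\ \cosh\frac x{2\lambda}<b\cos\frac y{2\lambda}\Big\},\qquad G=2\lambda\log\frac{b\zeta-1}{\zeta-b}-z.$$

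In the variable $\zeta$, the domain is the disc $|\zeta-b|^2<b^2-1$. The fraction equals $\bar\zeta$ on its boundary and has negative imaginary part in its upper half. On the real axis it is negative exactly for $|x|<M$. With the principal logarithm, these facts and the maximum principle give (a) and (b), with $x_0=0$.

On the positive axis,

$$\operatorname{Re}G=2\lambda\log\frac{b\zeta-1}{\zeta\,|\zeta-b|}\ge0\qquad\big(1\le\zeta\le b+\sqrt{b^2-1}\big),$$

which is (c). By (9) and termwise integration,

$$\kappa=2\lambda^2\int_1^b\Big[\log\Big(1-\frac1{b\zeta}\Big)-\log\Big(1-\frac\zeta b\Big)\Big]\frac{d\zeta}\zeta=\kappa_\infty.$$

With $\zeta=br$ and $p=b^{-2}$, we also get

$$\alpha=2\lambda^2\int_1^{1+\sqrt{1-p}}\log\frac{r-p}{r(r-1)}\,\frac{dr}r.$$

The integrand vanishes at the upper limit, and differentiation in $p$ gives $\lambda^2\log(1-p)/p$. The integral tends to zero as $p\to1$. Hence $\alpha=\alpha_\infty$.

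Now let $\tau<\infty$. On the rectangle of points $w=v+i\theta$ with $0\le v\le\tau$ and $0\le\theta\le\pi$, define

$$z(w)=4\lambda{\sum}'\frac{\sinh js\,\cosh jw}{j\sinh^2j\tau},$$

$$G=2\lambda\log\frac{\sinh w+\sinh s}{\sinh w-\sinh s}-8\lambda{\sum}'\frac{e^{-j\tau}\sinh js\,\sinh jw}{j\sinh j\tau}.\tag{12}$$

Both series converge in a neighborhood of the rectangle. Since $\operatorname{Im}\sinh w\ge0$, the logarithm can be taken with imaginary part in $[-\pi,0]$.

To see that $z$ is injective, use

$$\frac1{\sinh^2j\tau}=4\sum_{n\ge1}ne^{-2nj\tau},\qquad \frac{\sinh js\,\cosh jv}{j}=\frac12\int_{-s}^s\cosh j(v+r)\,dr.$$

They express $x=\operatorname{Re}z$, for each $v$, as a positive superposition of the functions

$${\sum}'e^{-jd}\cos j\theta=\frac{\sinh d\,\cos\theta}{2(\cosh^2d-\cos^2\theta)},\qquad d\ge\tau-s.$$

Each has negative derivative on $(0,\pi)$. Therefore $\operatorname{Im}z'=y_v=-x_\theta>0$ for $0<\theta<\pi$. Integrating $z'$ along segments shows that $z$ separates any two points that are not both on $\theta=0$ or both on $\theta=\pi$. On those two sides $z$ is real and strictly monotone.

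So $z$ maps the rectangle conformally onto a domain $\Omega^+$. The side $v=\tau$ goes to the upper arc, which is a graph over the real axis. The side $v=0$ goes to $[-x_0,x_0]$, where $x_0=z(0)$. By (4), $z(s)=M$. We regard $G$ as a function on $\Omega^+$. The substitution $w\mapsto\bar w+i\pi$ gives the required symmetries.

Condition (b) can be read from (12). For $v>s$ the first term in (12) equals $8\lambda\sum'j^{-1}e^{-jw}\sinh js$, and so

$$G=8\lambda{\sum}'\frac{\sinh js\,\sinh j(\tau-w)}{j\sinh j\tau}.\tag{13}$$

At $v=\tau$ this gives $G=-2iy$.

Thus $\operatorname{Re}G$ vanishes on both $v=0$ and $v=\tau$. By reflection, $q$ extends to a bounded harmonic function on the strip $0<\theta<\pi$, even and $2\tau$-periodic in $v$. On both edges it equals $\pi\lambda$ for $|v|<s$ and $0$ for $s<|v|\le\tau$. Hence $0\le q\le\pi\lambda$, which completes (a). Expanding these boundary values in a Fourier series also gives

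$$q\Big(v+\frac{i\pi}2\Big)=\pi\lambda\Big[\frac s\tau+\sum_{n\ge1}\frac{2\sin(n\pi s/\tau)\cos(n\pi v/\tau)}{n\pi\cosh(n\pi^2/2\tau)}\Big].\tag{14}$$

For real $w=v$, the real part of (12) is symmetric in $v$ and $s$. By (13) it is therefore $8\lambda$ times the first sum in $\Gamma(v)$. This proves (c), and shows that $\frac12z'(v)\operatorname{Re}G=\Gamma(v)$. By (9), $\kappa=\kappa_\tau>0$ and $\alpha=\alpha_\tau$.

It remains to check that the boundary is monotone. The function $\operatorname{Re}G$ vanishes on $\theta=\pi/2$ too, so it is nonnegative for $0<\theta<\pi/2$ by the minimum principle. On that part of the side $v=\tau$, the Cauchy–Riemann equations give $2y_\theta=-\partial_v\operatorname{Re}G\ge0$. Since $x_\theta<0$, the arc is the graph of a nonincreasing function.

*Step 3: the function $\Psi$.* We use the following comparison. Let $W$ be one of these potentials, with maximum $L$. Let $\widetilde W\ge0$ be continuous, with $\Delta\widetilde W\le1-2\pi\lambda\,dt|_I$ on $\{\widetilde W<L\}$. Then $W\le\widetilde W$. Indeed, the open set $\{W>\widetilde W\}$ lies in $\Omega\cap\{\widetilde W<L\}$. On it $W-\widetilde W$ is subharmonic with zero boundary values, so the set is empty.

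In particular $W_\tau\le W_\infty$, whence $\Omega_\tau\subset\Omega_\infty$ and $L_\tau\le L_\infty$. If $ih$ is the top point of $\Omega$, then $q(ih)=h$ and

$$L=\int_0^h\big(q(iy)-y\big)\,dy.\tag{15}$$

This shows that $L_\tau$ is continuous on $0<\tau<\infty$.

As $\tau\to0$ with $N$ and $\sigma$ fixed, (4) gives $s=O(\tau^2)$. Then $h\to0$ by (14), and $L_\tau\to0$. As $\tau\to\infty$,

$$x_0\le4\lambda{\sum}'\frac1{j\sinh j\tau}\to0.$$

So the density of $\nu_\tau$ tends to $\lambda$ almost everywhere on $I$, and the area of $\Omega_\infty\setminus\Omega_\tau$ tends to zero. By (8), $L_\tau\to L_\infty$. Every level $L\in(0,L_\infty]$ therefore occurs.

Let $W_1,W_2$ have levels $L_1\le L_2=r^2L_1$, with $r\ge1$. The comparison and (10) give

$$W_1(z)\le W_2(z)\le r^2\,W_1\Big(M+\frac{z-M}r\Big).$$

For the second inequality, note that the dilation enlarges $I$ and multiplies the density of $\nu_1$ by $r$. Taking $z=M$ gives

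$$\alpha_1\le\alpha_2\le r^2\alpha_1,\qquad \kappa_2\ge r^2\kappa_1.$$

Thus $\alpha$ and $\kappa$ are continuous functions of $L$, the first nondecreasing and the second strictly increasing, and $\alpha/\kappa$ is nonincreasing. This proves the assertions about $\Psi$.

*Step 4: discretization.* Fix $\tau\in(0,\infty]$. Every cell has $\nu$-mass at most one. Keep the knot $t_k$ if the integer part of $\nu([-M,t])$ increases across its cell, and call the set of kept knots $T$. Then

$$|\#(T\cap J)-\nu(J)|\le3$$

for every interval $J$. A cell of mass one always keeps its knot. By (10), the cell of every discarded knot contains a point where $W=L$. If $\tau=\infty$, no knot is discarded.

Put $\ell=16\lambda$ and consider the kernels

$$\Lambda_1(z)=\log\Big|\tanh\frac z\ell\Big|\quad(|y|\le\pi\lambda),\qquad \Lambda_2(z)=\frac12\log\frac{|z|^2}{|z|^2+\ell^2}\quad(z\in\mathbb C).$$

Let $\mu$ be a positive measure on $I$ with $|\mu(J)-\nu(J)|\le8$ for all intervals $J$. For either kernel, $D(z)=\int\Lambda_i(z-t)\,d(\mu-\nu)(t)$ satisfies

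$$D(z)\le C\log\lambda,\qquad\text{and}\qquad D(z)\ge-C\log\lambda\ \text{ if }\operatorname{dist}(z,\operatorname{supp}\mu)\ge1/\ell.\tag{16}$$

To prove this, let $\phi\ge0$ be a bounded function whose superlevel sets are intervals. Integration over the levels gives

$$\Big|\int\phi\,d(\mu-\nu)\Big|\le8\sup\phi.\tag{17}$$

The function $t\mapsto-\Lambda_i(z-t)$ is nonnegative, decreases with $|t-x|$, and is at most $C+\log^+(\ell/|z-t|)$. Truncate it at height $C+2\log\ell$ and apply (17). The part removed is nonnegative and is supported where $|z-t|<1/\ell$. Its $\nu$-integral is $O(\log\lambda)$, because $\nu$ has density at most $\lambda$. This gives (16). A similar truncation appears in [9, Lemma 2.2].

*Step 5: upper bounds.* We construct weights with error $\preceq e^{-\alpha}$ and size $\preceq e^\kappa/\delta$. If $\alpha\le C_0\log\lambda$, zero weights suffice. Otherwise (10) and (11) show that $\partial\Omega$ is at distance at least $2/\lambda$ from $I$.

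The function $Q-W-\Lambda_1*\nu$ is harmonic in $\Omega$ and even in $y$, and its gradient is continuous up to the boundary. Write it as $\operatorname{Re}H$, with $H$ holomorphic in $\Omega$, continuous on its closure and real on the real axis. Define

$$B(z)=e^{H(z)}\prod_{t_k\in T}\tanh\frac{z-t_k}\ell,\qquad \beta_k(t)=\frac{B(t)}{B'(t_k)\,\ell\sinh((t-t_k)/\ell)}.$$

Then $|B|=e^{Q-W+D}$, where $D$ is formed from $\Lambda_1$ and the counting measure of $T$. By (16), $|B|\preceq e^{-\alpha}$ on $I$ and $e^Q\preceq|B|$ on $\partial\Omega$.

For $t\in I$ and $\xi\in\mathbb R$, the residue theorem gives

$$g(\xi-t)-\sum_{t_k\in T}\beta_k(t)g(\xi-t_k)=\frac{B(t)}{2\pi i}\oint_{\partial\Omega}\frac{g(\xi-z)\,dz}{B(z)\,\ell\sinh((z-t)/\ell)}.$$

Since $|g(\xi-z)|=e^{Q(z)}g(\xi-x)$, the integrand has modulus $\preceq g(\xi-x)e^{-|x-t|/\ell}$. The boundary consists of four monotone arcs, so its length over any unit interval of the $x$-axis is $O(\lambda)$. Summing over those intervals gives

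$$\Big|g(\xi-t)-\sum_{t_k\in T}\beta_k(t)g(\xi-t_k)\Big|\preceq e^{-\alpha}e^{-|\xi-t|/\ell}.\tag{18}$$

Choose

$$a_k=\int_If(t)\beta_k(t)\,dt\quad(t_k\in T),\qquad a_k=0\quad(t_k\notin T).$$

Integrating against $f$ and using (18), we find that the uniform error is $\preceq e^{-\alpha}$.

To bound the weights, apply (16) to $T\setminus\{t_k\}$. For $t\in I$ this gives

$$\Big|\frac{B(t)}{\sinh((t-t_k)/\ell)}\Big|\preceq\frac{e^{-\alpha}}{\cosh((t-t_k)/\ell)}.$$

By (2), at most one other knot lies within $1/2\lambda$ of $t_k$. If such a knot belongs to $T$, its factor in $B'(t_k)$ has modulus at least $c\delta/\lambda^2$. The lower bound in (16), applied to the remaining knots, gives

$$\delta e^{-L}\le\delta e^{-W(t_k)}\preceq|B'(t_k)|.$$

Hence $|a_k|\preceq e^{L-\alpha}/\delta=e^\kappa/\delta$.

The choice $\tau=\infty$ proves the upper bound in (6). For (7), choose $\tau$ so that

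$$\kappa=\min\{\kappa_\infty,\ \log(\delta K)-C\log\lambda\}.$$

If this number is not positive, use zero weights.

*Step 6: lower bounds.* The knot $t_N$ divides the last cell in two. Let $x_*$ be the midpoint of the longer piece. It lies within $1/\lambda$ of $M$, and at distance at least $1/4\lambda$ from every knot and from $\pm M$. We construct an entire function $u$ with

$$u(x_*)=1,\qquad u=0\ \text{ on }T,\qquad \iint|u|e^{W-Q}\preceq e^\alpha.\tag{19}$$

Assign the points of $T$, in increasing order, alternately to sets $T_1$ and $T_2$. Fix $i\in\{1,2\}$, and let $\mu$ have mass $2$ at each point of $T_i\cup\{x_*\}$. Then $|\mu(J)-\nu(J)|\le8$ for all intervals $J$. With $\epsilon=64/\ell^2=1/4\lambda^2$, put

$$\varphi=Q-(1-\epsilon)W+\Lambda_2*\big(\mu-(1-\epsilon)\nu\big).$$

We have $\Delta\Lambda_2=2\pi\delta_0-\omega$, where $\delta_0$ is the unit mass at the origin and $\omega(z)=2\ell^2/(|z|^2+\ell^2)^2$. By (17), $|\omega*(\mu-\nu)|\le16/\ell^2=\epsilon/4$. Also $\omega*\nu\le\pi\lambda/\ell<1/4$. Therefore

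$$\Delta\varphi\ge\epsilon-\omega*(\mu-\nu)-\epsilon\,\omega*\nu\ge\epsilon/2.$$

Since $W\le\pi^2\lambda^2$ and $|\Lambda_2*\nu|\le\pi\ell\lambda$, we also have

$$\varphi=Q-W+D+O(1),\qquad D=\Lambda_2*(\mu-\nu).$$

Let $\chi$ be a smooth cutoff, equal to one for $|z-x_*|\le1/\ell$ and to zero for $|z-x_*|\ge2/\ell$, with gradient $O(\ell)$. By (11) and (16), $e^{-\varphi}\preceq e^\alpha$ on the support of $\bar\partial\chi$. Hörmander's estimate gives a function $U$ with $\bar\partial U=\bar\partial\chi$ and $\iint|U|^2e^{-\varphi}\preceq e^\alpha$.

The function $u_i=\chi-U$ is entire. The weight $e^{-\varphi}$ is not integrable near any atom of $\mu$, so the continuous function $U$ vanishes at those atoms. Hence $u_i(x_*)=1$ and $u_i=0$ on $T_i$. By (16), $e^{W-Q}\preceq e^{-\varphi}$ everywhere, and so $\iint|u_i|^2e^{W-Q}\preceq e^\alpha$. By the Cauchy–Schwarz inequality, $u=u_1u_2$ satisfies (19).

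By (11) and (19), the integral of $|u|$ over the disc $|z-x_*|\le1/\lambda$ is $\preceq1$. Cauchy's estimate gives $|u'|\preceq1$ on the disc of half the radius. Thus $\operatorname{Re}u\ge\frac12$ on an interval $J\subset I$ of length at least $\lambda^{-C}$.

If $t_k$ is a discarded knot, then $W\ge L-C_0\log\lambda$ on the disc $|z-t_k|\le1/\lambda$, by Step 4 and (11). These discs have bounded overlap. The mean value inequality and (19) give

$$\sum_{k=1}^N|u(t_k)|\preceq e^{\alpha-L}=e^{-\kappa}.$$

Take $f=1_J$, and let $R$ be the uniform error of any network with $|a_k|\le K/\lambda$. Lemma 1, applied to the measure $f\,dt-\sum a_k\delta_{t_k}$, gives

$$\tfrac12|J|\le\Big|\int_Ju\Big|\le\lambda^Ce^\alpha R+\lambda^CKe^{-\kappa}.$$

For $\tau=\infty$ the last term is absent, since $u$ vanishes at all the knots. This proves the lower bound in (6).

For (7), put $\kappa=\log K+C'\log\lambda$, with $C'$ a sufficiently large absolute constant. If $\kappa<\kappa_\infty$, use the corresponding $\tau$. The last term is then at most $|J|/4$, so $e^{-\Psi(\kappa)}\preceq R$. If $\kappa\ge\kappa_\infty$, use $E(K)\ge E(\infty)$ and (6). ■

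The proof also applies to the quantity studied in [4]. The worst-case interpolation error at $t$ for the kernel $e^{-(t-t')^2/4\sigma^2}$ is called the power function. In our rescaled variables it is an absolute constant times the $L_2$ distance from $g(\cdot-t)$ to the span of the $g(\cdot-t_k)$. By (18), and by (19) and Lemma 1 with $p=2$, its maximum over the interval lies between $\lambda^{-C}e^{-\alpha_\infty}$ and $\lambda^Ce^{-\alpha_\infty}$. For fixed $\sigma$, formula (3) gives $\alpha_\infty=\frac N2\log(2eN\sigma^2)+O_\sigma(1)$.

We next show when the exponents in (7) match, and evaluate them for narrow Gaussians.

**Corollary 1** *Suppose that $\sigma\le1$, $\lambda\to\infty$ and $\log K/\log(\lambda/\delta)\to\infty$. Then $-\log E(K)\sim\Psi(\log K)$. If also $N\sigma^2\to0$, then*

$$-\log E(K)\sim\begin{cases}\frac12(3\pi\lambda\log K)^{2/3}-\log K,&\log K\le\pi^2\lambda^2/3,\\[2pt] \pi^2\lambda^2/6,&\log K\ge\pi^2\lambda^2/3.\end{cases}\tag{20}$$

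**Proof:** The two monotonicity properties of $\Psi$ imply that multiplying its argument by $1+o(1)$ multiplies its value by $1+o(1)$. From (3), $\alpha_\infty\ge\kappa_\infty/2$, and $\alpha_\infty\ge\lambda^2(1-e^{-1/2\lambda})\ge\lambda/4$ when $\sigma\le1$. Hence $\Psi(\kappa)\ge\min(\kappa/2,\lambda/4)$, and the factors $\lambda^{\pm C}$ in (7) are negligible. This proves the first assertion.

Now let $m\to\infty$. We claim that $q(iy)=(1+o(1))h$ for $0\le y\le h$, uniformly in finite $\tau$. Since $q(ih)=h$, it suffices to show that $q$ is asymptotically constant on $\theta=\pi/2$. By passing to subsequences, we need only consider two cases.

If $\tau\to0$, then (14) gives $q=(1+o(1))\pi\lambda s/\tau$. If $\tau\ge\tau_0>0$, then (4) gives $m\le C(\tau_0)\sum'j^{-1}e^{-2j(\tau-s)}$, so $\tau-s\to0$. The boundary values of $q$ on the strip differ from $\pi\lambda$ only on intervals of length $2(\tau-s)$, spaced $2\tau$ apart. The Poisson formula then gives $q=(1+o(1))\pi\lambda$ on $\theta=\pi/2$. This proves the claim.

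Integrate $G^2dz$ around the part of $\Omega$ in the first quadrant, and take imaginary parts. The logarithmic singularity at $M$ contributes nothing. By (b) and (9), the real axis contributes $-8\pi\lambda\kappa$. The arc contributes $-4h^3/3$, and the imaginary axis contributes $4\int_0^hq(iy)^2dy$. Therefore

$$2\pi\lambda\kappa=\int_0^hq(iy)^2\,dy-\frac{h^3}3.$$

Together with (15) and the claim, this gives $\kappa\sim h^3/3\pi\lambda$ and $L\sim h^2/2$. Since $h\le\pi\lambda$, it follows that

$$\alpha\sim\frac{h^2}2-\frac{h^3}{3\pi\lambda}.$$

Write the right side of (20) as $\psi(\log K)$. The function $\psi$ has the same two monotonicity properties as $\Psi$, and the last display says that $\alpha\sim\psi(h^3/3\pi\lambda)$. So $\Psi\sim\psi$ uniformly on $(0,\kappa_\infty)$, and by continuity at $\kappa_\infty$. Since $\alpha_\infty\sim\pi^2\lambda^2/6=\max\psi$, the same holds for larger arguments. ■

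When $K$ is only a fixed power of $\lambda$, the bounds (7) do not determine the leading constant of the exponent. For fixed $K$ they give no decaying upper bound. In that case, which is the closest to [1], a separate argument determines the order of the exponent.

**Theorem 2** *For each $1<K<\infty$ there are $c_K,C_K>0$ such that, whenever $\lambda\ge2$, $N\sigma^4\le1$ and the knots satisfy* (2),

$$\exp(-C_K\lambda^{2/3})\le E(K)\le C_K\exp(-c_K\lambda^{2/3}).$$

**Proof:** For the upper bound we pass from a sampling inequality to a quadrature rule by duality, as in [18]. Fix a small $\eta>0$ depending on $K$. Since $E(K)\le1$, we may assume that $\lambda$ is large in terms of $K$. Put

$$r=\lfloor\eta\lambda^{4/3}\rfloor,\qquad n=\lfloor\eta\lambda^{2/3}\rfloor.$$

The hypothesis $N\sigma^4\le1$ gives $r\le N$. Divide $I$ into blocks $J$, each made of between $r$ and $2r$ consecutive cells.

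For a polynomial $P$ of degree less than $n$, the $L_1$ Markov inequality [19] states that $\int_J|P'|\le Cn^2|J|^{-1}\int_J|P|$. Hence

$$\int_J|P|\le\frac1\lambda\sum_{t_k\in J}|P(t_k)|+\frac1\lambda\int_J|P'|\le\frac1\lambda\sum_{t_k\in J}|P(t_k)|+C\eta\int_J|P|.$$

For small $\eta$ this gives $|\int_JfP|\le(K/\lambda)\sum_{t_k\in J}|P(t_k)|$. By the Hahn–Banach theorem there are weights $|a_k|\le K/\lambda$ such that $\int_JfP=\sum_{t_k\in J}a_kP(t_k)$ for all such $P$.

Cramér's inequality [20, 22.14.17] gives $|g^{(n)}(x)|\le C\sqrt{n!}\,e^{-x^2/4}$. By Taylor's formula, the block $J$ contributes at most

$$CK|J|\,\big(e|J|^2/n\big)^{n/2}\,e^{-\operatorname{dist}(\xi,J)^2/4}$$

to the error at $\xi$. Here $|J|^2/n\le C\eta$. For small $\eta$, the sum over the blocks is at most $CK\lambda^{1/3}e^{-n}$, which proves the upper bound.

For the lower bound, put $X=\lambda(M-z)-1$, and let $X_k$ be its value at $t_k$. Then $j-1<X_{N-j}<j$ for $0\le j<N$. For $\gamma\ge1$ consider the entire function

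$$u(z)=(X-X_N)\Big(\frac{\sin\gamma\sqrt X}{\sqrt X}\Big)^6e^{-(z-M)^2/4}.$$

It vanishes at $t_N$, and $\sum_k|u(t_k)|\le C\gamma^6$.

One of the intervals $-1\le X\le-\frac78$ and $-\frac58\le X\le-\frac12$ is at distance at least $\frac18$ from $X_N$. Let $f$ be the indicator of the corresponding subinterval of $I$. On it $u$ has constant sign and $|u|\ge c\sinh^6(\gamma/2)$. For all admissible weights,

$$\Big|\int fu-\sum_ka_ku(t_k)\Big|\ge\frac{c\sinh^6(\gamma/2)-CK\gamma^6}{\lambda}\ge\frac1\lambda,$$

once $\gamma$ is large in terms of $K$. Finally,

$$|u|e^{-Q}\le C_K\exp\big(7\gamma\sqrt{\lambda|z-M|}-|z-M|^2/4\big),$$

and the integral of the right side is at most $\exp(C_K\lambda^{2/3})$. Lemma 1 completes the proof. ■

These results sharpen the answer given in [1] to the question of network size. To approximate $f_\sigma$ to within $\varepsilon$, the bound in [1] calls for $N$ of order $1/(\sigma\varepsilon)$. Suppose that $\varepsilon\to0$ and $\sigma^2\log(1/\varepsilon)\to0$. By (6), however the knots are placed in their cells,

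$$N\sim\frac{\sqrt{6\log(1/\varepsilon)}}{\pi\sigma}$$

Gaussians with unrestricted weights are necessary and sufficient in the worst case.
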